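\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Bounding the number of minimal codewords by counting zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M(n,k)$ be the largest number of minimal codewords in a binary linear
$[n,k]$ code. One double count gives $(k-1)M(n,k)\le nM(n-1,k-1)$. The recursive
bound of Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen and the matroid bound
follow in two lines. For $k-1\ge n/2$ the same inequality sharpens the Agrell
bound and determines $M(n,k)$ within a factor $8\sqrt{n-k+1}$.
\end{abstract}

\maketitle

\section{Introduction}
All codes in this note are binary and linear. A nonzero word $x$ of a code $C$ is
{\bf minimal} if $0$ and $x$ are the only words of $C$ with support contained in
that of $x$. Such words arise in decoding \cite{A} and in secret sharing
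\cite{AB}. Write $M(C)$ for their number, and $M(n,k)$ for the maximum of $M(C)$
over all $[n,k]$ codes. Thus $M(n,0)=0$ and $M(n,1)=1$. Alahmadi, Aldred, dela
Cruz, Sol\'e and Thomassen \cite[Theorem 1]{AADST} proved that
\begin{equation}\label{rec}
M(n,k)\le M(n-1,k-1)+\binom{n-1}{k-1}\qquad(1\le k\le n),
\end{equation}
and deduced the {\bf matroid bound} $M(n,k)\le\binom{n}{k-1}$ of D\'osa, Szalkai
and Laflamme \cite{DSL}. Our purpose is to give a simpler proof of \eqref{rec}.

The argument of \cite{AADST}, the only earlier one we know for \eqref{rec},
selects a column outside a basis of the columns of a parity check matrix, and
splits the minimal words according to their bit in that position. The words with
bit $0$ lie in a shortened code. Those with bit $1$ give independent sets of
columns. These sets have various sizes, so to complete the count one extends
each to a basis and checks that no basis is obtained twice. Here the second case
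disappears, and with it the parity check matrix, the independent sets and the
injection into bases. We only count the zeros of the minimal words. The
inequality that results is stronger than \eqref{rec}.

The ingredients are old. The shortening step is the first case in \cite{AADST},
and the fact that a minimal word has at least $k-1$ zeros is in \cite{AB}; both
are proved again below. The double count is the one Johnson \cite{J} used for
constant weight codes, and Katona, Nemetz and Simonovits \cite{KNS} for Tur\'an
densities. As far as we know it has not been applied to $M(n,k)$. In particular
it is not used in \cite{AADST}, in its companion \cite{long}, or in the later
work of dela Cruz and Kurz \cite{DK}.

The stronger inequality has further uses when $k-1\ge n/2$. It improves the other
upper bound used in \cite{AADST}, due to Agrell \cite{A}. It also shows that
random coding gives the exact exponent of $M(n,k)$ at rates above $1/2$, which
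was left open in \cite{long}.

Section 2 contains the upper bounds. The proof of \eqref{rec} consists of
Proposition \ref{count} and Theorem \ref{main}, and needs nothing else. Section 3
recalls a lower bound, and Section 4 examines how sharp the upper bounds are.

\section{Upper bounds}
\subsection{The recursive bound}

\begin{prop}\label{count}
If $1\le k\le n$, then $(k-1)M(n,k)\le n\,M(n-1,k-1)$.
\end{prop}

\begin{proof}
Take an $[n,k]$ code $C$ with $M(C)=M(n,k)$. List its minimal words as the rows
of an array, omitting any coordinate at which all of $C$ vanishes. We count the
zeros of the array.

{\it Each row has at least $k-1$ zeros.} The only codewords that vanish at all
the zeros of a row $x$ are $0$ and $x$, and it takes at least $k-1$ linear
equations to bring the dimension from $k$ down to $1$.

{\it Each of the at most $n$ columns has at most $M(n-1,k-1)$ zeros.} The
codewords that vanish at that coordinate form, once it is deleted, an $[n-1,k-1]$
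code, and the minimal words among them remain minimal.
\end{proof}

\begin{thm}\label{main}
If $1\le k\le n$, then
$$M(n,k)\le\binom{n}{k-1}\qquad\text{and}\qquad
M(n,k)\le M(n-1,k-1)+\binom{n-1}{k-1}.$$
\end{thm}

\begin{proof}
Applying Proposition \ref{count} $k-1$ times gives
$$M(n,k)\le\frac{n}{k-1}\cdot\frac{n-1}{k-2}\cdots\frac{n-k+2}{1}\,M(n-k+1,1)
=\binom{n}{k-1}.$$
Applying it once more, in the form $M(n-1,k-1)\ge\frac{k-1}{n}M(n,k)$, gives
\[
M(n,k)-M(n-1,k-1)\le\frac{n-k+1}{n}\,M(n,k)
\le\frac{n-k+1}{n}\binom{n}{k-1}=\binom{n-1}{k-1}.\qedhere
\]
\end{proof}

\subsection{High rates}
The descent above ends at dimension $1$. At high rates it pays to stop at
$k-1=n/2$ and use the {\bf trivial bound} $M(n,k)<2^k$ there.

\begin{thm}\label{high}
If $n/2\le k-1<n$, then
$$M(n,k)\le 2\sqrt{n-k+1}\;2^{k-n}\binom{n}{k-1}.$$
\end{thm}

\begin{proof}
Put $\rho(n,k)=M(n,k)/\binom{n}{k-1}$. For $k\ge2$, Proposition \ref{count} says
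that $\rho(n,k)\le\rho(n-1,k-1)$. This step preserves $r=n-k+1$, and $n\ge 2r$ by
hypothesis. The trivial bound and the standard estimate
$\binom{2r}{r}\ge 4^r/(2\sqrt r)$ now give
\[
\rho(n,k)\le\rho(2r,r+1)\le 2^{r+1}\Big/\binom{2r}{r}\le 2\sqrt r\;2^{1-r}.
\qedhere
\]
\end{proof}

The bound of Agrell \cite[Theorem 5]{A}, quoted as Theorem 2 in \cite{AADST},
states that $M(n,k)\le 2^kn/s^2$ when $s=2k-2-n>0$. Since $e^{u/2}\ge eu/2\ge u$
for $u\ge0$, it is contained in the next result.

\begin{thm}\label{agrell}
If $1\le k\le n$ and $s=2k-2-n\ge0$, then $M(n,k)\le 2^k e^{-s^2/(2n)}$.
\end{thm}

\begin{proof}
Fix $r=n-k+1$, so that $s=n-2r$, and put $g(n)=(n-2r)^2/(2n)$. We use induction
on $n$. The case $n=2r$ is the trivial bound. For $n>2r$ let $a=1-2r/n$. Then
$k-1=n(1+a)/2$, so Proposition \ref{count} and the induction hypothesis give
$M(n,k)\le 2^ke^{-g(n-1)}/(1+a)$. It remains to note that
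\[
g(n)-g(n-1)=\frac12-\frac{2r^2}{n(n-1)}\le\frac12-\frac{2r^2}{n^2}
=a-\frac{a^2}{2}\le\ln(1+a).\qedhere
\]
\end{proof}

The application to graphs in \cite[Corollary 2]{AADST} improves accordingly. See
\cite{long} for bounds that exploit the structure of a graph.

\begin{cor}
A connected graph with $p$ vertices and $q\ge 2p$ edges has at most
$2^{q-p+1}e^{-(q-2p)^2/(2q)}$ cycles.
\end{cor}

\begin{proof}
The cycles are the supports of the minimal words of the cycle code, which has
length $q$ and dimension $q-p+1$. Apply Theorem \ref{agrell} with $s=q-2p$.
\end{proof}

\section{Lower bounds}
To assess Theorem \ref{high} we need only the last term of the random coding
bound of Ashikhmin and Barg \cite{AB}. We include the argument for completeness.

\begin{prop}\label{low}
If $1\le k\le n$, then $M(n,k)\ge\frac14\,2^{k-n}\binom{n}{k-1}$.
\end{prop}

\begin{proof}
Let $t=n-k$. The case $t=0$ holds since $M(n,n)=n$. For $t\ge1$ take a uniformly
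random binary $t\times n$ matrix. Call a set of $t+1$ columns good if its first
$t$ members are independent and the last is their sum. A given set is good with
probability
$$2^{-t}\prod_{i=1}^{t}(1-2^{-i})\ge
2^{-t}\cdot\frac12\Big(1-\sum_{i\ge2}2^{-i}\Big)=2^{-t-2}.$$
Hence some matrix has at least $2^{-t-2}\binom{n}{t+1}$ good sets. Having a good
set, it has rank $t$, so its kernel is an $[n,k]$ code. Each good set is the
support of a minimal word of that code.
\end{proof}

\section{Estimating $M(n,k)$}
\subsection{Long codes}
For $k-1\ge n/2$, the bounds in Theorem \ref{high} and Proposition \ref{low}
differ by the factor $8\sqrt{n-k+1}$. This is enough to find the exponent
$$\mu(R)=\limsup_{n\to\infty}\frac1n\log_2M(n,\lceil Rn\rceil)$$
introduced in \cite{long}. Let $h$ be the binary entropy function. It is recorded
in \cite{long} that $\mu(R)=R$ for $R\le1/2$, and that
$h(R)-1+R\le\mu(R)\le\min(R,h(R))$ for $R>1/2$. Open Problem 1 there asks whether
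$\mu$ is continuous, whether it is concave, and where it is largest.

\begin{cor}
We have
$$\mu(R)=\begin{cases}R&\text{if }0<R\le1/2,\\
h(R)-1+R&\text{if }1/2<R\le1.\end{cases}$$
In particular $\mu$ is continuous and concave on $(0,1]$, and its maximum is
$\mu(2/3)=\log_2(3/2)$.
\end{cor}

\begin{proof}
Let $k=\lceil Rn\rceil$ with $n$ large. If $R>1/2$, then Theorem \ref{high} and
Proposition \ref{low} both apply, and $\frac1n\log_2\binom{n}{k-1}\to h(R)$. If
$R\le1/2$, then $n\ge2k-2$. Adding zero coordinates and using Proposition
\ref{low} gives
$$2^k>M(n,k)\ge M(2k-2,k)\ge2^{-k}\binom{2k-2}{k-1}\ge\frac{2^{k-3}}{\sqrt{k-1}}.$$
This proves the formula. The two pieces agree at $R=1/2$, and on $(0,1)$ we have
$\mu'(R)=\min\{1,\,1+\log_2\frac{1-R}{R}\}$. This is nonincreasing and vanishes
at $R=2/3$.
\end{proof}

\subsection{Short codes}
The values of $M(n,k)$ for $n\le15$ were computed in \cite{DK}. Table \ref{tab}
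shows what \eqref{rec} and Proposition \ref{count} give at length $15$ when both
start from the exact values at length $14$.

\begin{table}[ht]
\begin{tabular}{|l|r|r|r|r|r|}
\hline
$k$ & 9 & 10 & 11 & 12 & 13\\ \hline
$M(14,k-1)$ & 159 & 245 & 217 & 175 & 126\\ \hline
Bound \eqref{rec} & 3162 & 2247 & 1218 & 539 & 217\\ \hline
Proposition \ref{count} & 298 & 408 & 325 & 238 & 157\\ \hline
$M(15,k)$ & 257 & 385 & 308 & 221 & 155\\ \hline
\end{tabular}
\medskip
\caption{Bounds on $M(15,k)$ for $9\le k\le13$}\label{tab}
\end{table}

\section{Conclusion and open problems}
The recursive bound, the matroid bound and the Agrell bound all follow from one
count of zeros. That count also shows that, for fixed $r\ge1$, the ratio
$M(n,n-r+1)/\binom{n}{r}$ is nonincreasing in $n\ge r$. By Theorem \ref{high} and
Proposition \ref{low}, its limit $\lambda_r$ satisfies
$1/2\le2^r\lambda_r\le4\sqrt r$. We do not know whether $2^r\lambda_r$ is
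bounded.

\end{document}
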